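\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,algorithm}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tO}{\widetilde O_p}

\title{The Efficiency Bound for Blinded Sampling of Costly Outcomes\\ in Randomized Clinical Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a trial can afford to measure its primary outcome in only some participants, the statistician who chooses them is usually blinded to treatment. We determine the smallest asymptotic variance that any blinded adaptive design and any regular estimator can achieve. The bound depends on the randomization scheme, even at a fixed allocation ratio. For schemes that keep the arms balanced, including permuted blocks and biased coins, we construct one procedure that attains the bound for all outcome distributions with four moments. It is not told the scheme or the block sizes, never exceeds the budget, and gives valid Wald intervals. The bound is in general strictly below the variance of the best sampling probability common to both arms, and it can equal the unblinded optimum when the arms have different residual variances. Under simple randomization no procedure attains the bound everywhere. With equal allocation, baseline auxiliary variables and a budget of one outcome in $K$, every regular blinded procedure then has more than $K/2$ times the unblinded variance for some distribution. Under a balanced scheme the factor is at most two.
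\end{abstract}

\section{Introduction}

An outcome that requires an expensive assay, a central reading or an adjudication can be measured in part of a trial, while cheaper variables are recorded for everyone. Whoever selects that part normally does not have the treatment code. This paper asks how precise the final comparison can be under that restriction.

Without blinding, the answer is known. The efficiency bound for a given two-phase design goes back to \citet{RRZ}, and \citet{GYR} and \citet{WWM} minimized it over sampling probabilities. \citet{ZC} and \citet{KB} gave inference when the probabilities are learned during the study. For general adaptive experiments, \citet{Armstrong} showed that dependent or stratified assignment cannot improve on the best independent design, and \citet{LS} expressed the bound through the average propensity. In those experiments the designer knows the assignments.

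\citet{WZYL} posed the blinded problem. Their design fits pooled models and samples each participant with a probability based on that participant's auxiliary variables. Relative to an unblinded oracle it loses two terms: $G_d$, from the conditional treatment effect, and $G_\sigma$, from unequal residual variances. They attributed both to blinding. They left arm-specific predictions at the final analysis for further work, and remarked that under unequal allocation the right design criterion cannot be estimated from pooled data. Their comparison concerns particular designs. It does not determine how well the best blinded procedure can do, or whether that procedure can be found without the code.

A separate literature shows that restricted randomization leaks information. Past assignments help to predict future ones \citep{BH}, and block structure allows blinded estimation of the within-arm variance and the size of the treatment effect \citep{vdM,XG,MFK}. These are the ideas behind our construction. To our knowledge they have not been used to obtain an efficiency theory for outcome sampling.

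We first derive the efficiency bound over all blinded designs (Theorem~\ref{thm:bound}). Our main result is that, for balanced randomization schemes, a single procedure attains it without knowing the scheme or the distributions (Theorem~\ref{thm:attain}). This holds for any allocation ratio and allows postrandomization auxiliary variables. The procedure removes all of $G_d$ and a positive part of $G_\sigma$, sometimes all of it (Theorem~\ref{thm:strict} and Proposition~\ref{prop:blocks}). Under simple randomization the bound cannot be attained everywhere, and the resulting loss can be arbitrarily large (Theorem~\ref{thm:simple}).

Section~\ref{sec:design} defines the designs and Section~\ref{sec:est} treats estimation. Section~\ref{sec:choose} contains the main results, Section~\ref{sec:example} gives two examples, and Section~\ref{sec:disc} discusses limitations. Appendix~\ref{app} contains the proofs.

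\section{Trial and sampling design}\label{sec:design}

Participants $i=1,\ldots,n$ are indexed in order of randomization. Participant $i$ has treatment $A_i\in\{0,1\}$ and data $Z_i=(X_i,Y_i)$, where $X_i$ is a vector of auxiliary variables and $Y_i$ is the costly outcome. We call $(A_1,\ldots,A_n)$ the \emph{list}. The probabilities $p_a=\Prb(A_i=a)\in(0,1)$ are known and do not depend on $i$. Given the list, the $Z_i$ are independent with laws $P_{A_i}$. The pair $P=(P_0,P_1)$ is unrestricted, except that $Y$ has positive variance and a finite fourth moment in each arm. Write $\E_a$ for expectation under $P_a$, and
\[
\mu_a=\E_aY,\qquad q_a(x)=\E_a(Y\mid X=x),\qquad \sigma_a^2(x)=\Var_a(Y\mid X=x).
\]
The estimand is $\Delta=\mu_1-\mu_0$. With the pooled law $Q=p_0P_0+p_1P_1$ and the signed measure $D=P_1-P_0$,
\begin{equation}\label{eq:QD}
P_a=Q+(a-p_1)D.
\end{equation}
We write $Qf$ and $Df$ for integrals, and $(A,X,Y)$ for a generic participant.

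We consider three classes of lists.
\begin{enumerate}[label=(\alph*)]
\item A list is \emph{ergodic} if it is the start of an infinite sequence whose law is absolutely continuous with respect to a stationary ergodic law $\nu$. Any list generated by an irreducible positive recurrent Markov chain is ergodic, whatever its starting state.
\item A list is \emph{balanced} if it is ergodic and $\sup_n\E|\sum_{i\le n}(A_i-p_1)|^3<\infty$. Examples are permuted blocks of a fixed size, permuted blocks with sizes drawn independently from a finite set, and the biased coin of \citet{Efron}.
\item A list is \emph{nearly independent} if its Kullback--Leibler divergence $H_n$ from simple (independent) randomization is $o(n)$. An example is complete randomization, in which a uniformly chosen set of $np_1$ participants is treated and $H_n=O(\log n)$.
\end{enumerate}

A \emph{blinded design} starts by observing $X_1,\ldots,X_n$. At each step it either stops or measures one more outcome. Each decision is a measurable function of what has been observed and of independent random numbers. Let $R_i=1$ if $Y_i$ is measured and $R_i=0$ otherwise. Given all the data, the probability that $R_i=1$ does not depend on $Y_i$ or on the list, so we write it as $r_i(X_i,Z_{-i})$. The \emph{profile} of the design is
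\begin{equation}\label{eq:profile}
\pi_a(x)=\frac1{np_a}\sum_{i=1}^n\E\{\ind(A_i=a)\,r_i(x,Z_{-i})\}.
\end{equation}
It is the rate at which participants in arm $a$ with $X=x$ are measured. For integrable $g$,
\begin{equation}\label{eq:occupation}
\frac1n\E\sum_iR_i\,g(A_i,X_i,Y_i)=\E\{\pi_A(X)g(A,X,Y)\}.
\end{equation}
The budget is $\E\pi_A(X)\le\rho$ for a fixed $\rho\in(0,1)$. We regard profiles as elements of the Hilbert space with norm $\|\pi\|^2=\E\pi_A^2(X)$.

A profile is \emph{common} if $\pi_0=\pi_1$. Poisson sampling, in which independent draws are made with probabilities $\pi(X_i)$, produces every common profile. Blinded designs can produce others. With blocks of two, for example, an outcome typical of one arm suggests that the other member of the block is in the opposite arm. Let $\K_n$ be the set of profiles of all blinded designs. It is convex, because a design can be chosen by a coin toss, and it depends on both $P$ and the law of the list.

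\section{Treatment effect estimation}\label{sec:est}

After unblinding, an estimator may use the list and everything the design observed. A \emph{procedure} is a sequence of blinded designs within the budget, together with estimators. Take bounded functions $u(a,x)$ and $w(a,x,y)$ with $\E(u\mid A)=0$ and $\E(w\mid A,X)=0$, and put
\[
dP_a^\theta=(1+\theta u)(1+\theta w)\,dP_a.
\]
A procedure is \emph{regular} at $P$ if, under $P^{h/\sqrt n}$, the law of $\sqrt n\{\widehat\Delta-\Delta(P^{h/\sqrt n})\}$ has a limit that does not depend on $h\in\mathbb R$, $u$ or $w$. Its \emph{asymptotic variance} is the variance of that limit. With the convention $0\cdot\infty=0$, define
\begin{equation}\label{eq:V}
V(\pi)=\sum_{a=0}^1\frac1{p_a}\left[\Var_a(Y)+\E_a\left\{\frac{1-\pi_a(X)}{\pi_a(X)}\,\sigma_a^2(X)\right\}\right].
\end{equation}

\begin{lemma}[Variance for a given profile]\label{lem:info}
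If a procedure is regular at $P$, its asymptotic variance is at least $V(\pi)$ for every weak limit point $\pi$ of its profiles under $P$.
\end{lemma}

The lemma adapts the arguments of \citet{Armstrong} and \citet{LS} to outcome sampling. What remains is to find which profiles a blinded design can reach, and whether the best one can be learned.

For the upper bounds a stratified estimator suffices. Among the participants analyzed, let $n_a$ be the number in arm $a$, and $n_{ac}$ the number of these whose $X$ lies in stratum $c$. Suppose $m_{ac}$ of them are measured, with mean $\bar Y_{ac}$ and variance $s_{ac}^2$ (divisor $m_{ac}$). Set
\begin{equation}\label{eq:est}
\begin{gathered}
\widehat\mu_a=\sum_c\frac{n_{ac}}{n_a}\bar Y_{ac},\qquad \widehat\Delta=\widehat\mu_1-\widehat\mu_0,\\
\widehat{\operatorname{se}}^2=\sum_{a,c}\frac1{n_a^2}\left\{n_{ac}(\bar Y_{ac}-\widehat\mu_a)^2+\frac{n_{ac}^2s_{ac}^2}{m_{ac}}\right\}.
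\end{gathered}
\end{equation}
When $m_{ac}=0$, both $\bar Y_{ac}$ and $s_{ac}^2/m_{ac}$ are taken to be zero.

\section{Choosing the sampling rule}\label{sec:choose}

\subsection{The efficiency bound}

For a set $\K$ of profiles, let
\[
V[\K]=\inf\{V(\pi):\pi\in\K,\ \E\pi_A(X)\le\rho\}.
\]
Let $V_T^*$ be this value over all $[0,1]$-valued profiles, and $V_S^*$ its value over common profiles. These are the two unblinded benchmarks of \citet{WZYL}, with probability limits $0$ and $1$. In the setting of their Theorem~8, $V_S^*=V_T^*+G_\sigma$, and their pooled oracle has variance $V_S^*+G_d$.

\begin{theorem}[Efficiency bound under blinding]\label{thm:bound}
Suppose the list is ergodic or nearly independent. Then $V_B^*=\lim_nV[\K_n]$ exists and lies in $[V_T^*,V_S^*]$. Every procedure that is regular at $P$ has asymptotic variance at least $V_B^*$. Moreover, the following hold.
\begin{enumerate}[label=(\roman*)]
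\item For an ergodic list, $V_B^*=V[\K_\nu]$, where $\K_\nu$ is the set of profiles of blinded designs of all finite lengths when the list has law $\nu$.
\item For permuted blocks of fixed size $b$, $V_B^*=V[\K_b]$, the optimum for a single block.
\item For a nearly independent list, $V_B^*=V_S^*$.
\end{enumerate}
\end{theorem}

The bound applies even to designs built with knowledge of $P$ and of the randomization scheme. For fixed blocks and data with finitely many values, $\K_b$ is the convex hull of the profiles of finitely many decision trees, so $V_B^*$ is the value of a finite convex program.

\subsection{Attaining the bound without the treatment code}\label{sec:learn}

Choose integers $J,L\to\infty$ with
\begin{equation}\label{eq:tuning}
J^4/L\to0,\qquad J^{2L}=n^{o(1)},
\end{equation}
for example $L=\lceil(\log n)^{1/2}\rceil$ and $J=\lceil L^{1/5}\rceil$. Partition the range of $X$ into at most $J$ strata, and the range of $Y$ into at most $J$ classes. The partitions are nested in $J$ and generate the Borel sets. The stratum and class of a participant form the \emph{coarsened data}.

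Cut the trial into consecutive \emph{groups} of $L$ participants, ignoring any remainder. Groups need not be aligned with randomization blocks. Measure every outcome in a simple random sample of $\lceil\sqrt n\rceil$ groups, and let $\widehat\E$ denote the average over these initial groups. Call the others the main groups. With $i$ and $j$ denoting positions in a group, define
\[
\widehat Qf=\frac1L\widehat\E\sum_if(Z_i),\qquad
\widehat C(f,g)=-\frac1{p_0p_1L}\widehat\E\sum_{i\ne j}\{f(Z_i)-\widehat Qf\}\{g(Z_j)-\widehat Qg\}.
\]
For every balanced list, $\widehat C(f,g)$ estimates $Df\,Dg$. This extends the block-sum idea of \citet{XG}.

We use $\widehat C$ to build a proxy for $A_i-p_1$. Let $B$ maximize $\widehat C(\ind_B,\ind_B)$ over sets determined by the coarsened data of one participant. If the maximum is at most $1/L$, put $\widehat e=0$. Otherwise put
\begin{equation}\label{eq:proxy}
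\widehat e=\widehat s\,\frac{\ind_B-\widehat Q\ind_B}{\widehat C(\ind_B,\ind_B)^{1/2}},\qquad
\widehat s=\sgn\Bigl[(p_0-p_1)\,\widehat\E\sum_{i,j,k\ \mathrm{distinct}}\ \prod_{l\in\{i,j,k\}}\{\ind_B(Z_l)-\widehat Q\ind_B\}\Bigr],
\end{equation}
with $\sgn(0)=1$. Estimate $P_af$ by $\widehat P_af=\widehat Qf+(a-p_1)\widehat C(\widehat e,f)$.

A \emph{rule} $r$ is a blinded design for one group that uses only coarsened data and has $r_i\ge1/J$ for every $i$. It is a \emph{Poisson rule} if it makes independent draws with probabilities that depend only on the participant's stratum. Define
\begin{equation}\label{eq:plugin}
\begin{aligned}
\widehat v_{ac}&=\max\Bigl[0,\ \min_{|t|\le J}\widehat P_a\{\ind(X\in c)(Y-t)^2\}\Bigr],\\
\widehat\pi_{ac}(r)&=\max\Bigl[\frac1J,\ \frac1{p_aL}\widehat\E\sum_i\{p_a+(2a-1)\widehat e(Z_i)\}\,r_i(c,Z_{-i})\Bigr].
\end{aligned}
\end{equation}
The second formula is the key step. The factor $r_i(c,Z_{-i})$ does not involve $Z_i$, so $Z_i$ is free to stand in for the hidden $A_i$ in \eqref{eq:profile}. The profile of every rule can therefore be estimated without estimating the law of the list. The fitted rule $\widehat r$ solves
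\begin{equation}\label{eq:program}
\text{minimize }\ \sum_{a,c}\frac{\widehat v_{ac}}{p_a\widehat\pi_{ac}(r)}
\quad\text{subject to}\quad\frac1L\widehat\E\sum_ir_i(X_i,Z_{-i})\le\rho-\frac1L,
\end{equation}
where only Poisson rules are allowed if $\widehat e=0$. The probabilities $(r_i)$ range over a polytope and the objective is continuous, so a solution exists for large $n$. Algorithm~\ref{alg} in Section~\ref{sec:summary} applies $\widehat r$ to the main groups.

\begin{theorem}[One procedure attains the bound]\label{thm:attain}
For every balanced list and every $P$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg} measures at most $\rho n$ outcomes, is regular at $P$, and satisfies
\[
\sqrt n(\widehat\Delta-\Delta)\overset d\longrightarrow N(0,V_B^*),\qquad n\,\widehat{\operatorname{se}}^2\overset p\longrightarrow V_B^*.
\]
\item If \eqref{eq:program} is always restricted to Poisson rules, the same holds with $V_S^*$ in place of $V_B^*$.
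\end{enumerate}
\end{theorem}

The procedure is told only $n$, $\rho$ and $p_1$. Concealing the block sizes, or the type of scheme, therefore costs nothing to first order. No smoothness or working model is assumed. Part (ii) shows that $G_d$ can be removed with one update and independent draws. It also shows that, for balanced lists, blinded data suffice to optimize the unequal-allocation criterion in Remark~2 of \citet{WZYL}.

\subsection{Cost of withholding treatment assignment}

For balanced lists, the cost of blinding is exactly $V_B^*-V_T^*$. To compare it with $V_S^*-V_T^*$, let
\[
\tau(x)=\E\{\sigma_A^2(X)/p_A^2\mid X=x\},\qquad \pi_S(x)=\rho\,\frac{\sqrt{\tau(x)}}{\E\sqrt{\tau(X)}}.
\]
When $\pi_S\le1$ it is the best common profile, by the Cauchy--Schwarz inequality.

\begin{theorem}[Any stationary dependence lowers the bound]\label{thm:strict}
Suppose the list is ergodic, $P_0\ne P_1$, $0<\pi_S(X)\le1$ almost surely, and $V_T^*<V_S^*$. Then $V_B^*<V_S^*$ if and only if $\nu$ is not the law of an independent sequence. In particular, $V_B^*<V_S^*$ for every balanced list.
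\end{theorem}

A blinded procedure that knows neither $P$ nor the scheme thus beats an oracle that knows $P$ but must use a common profile. With permuted blocks, the whole cost can disappear.

\begin{proposition}[Permuted blocks]\label{prop:blocks}
Suppose the blocks have a fixed even size $b$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $V_T^*$ is attained by a profile with values in $[\epsilon,1-\epsilon]$, where $\epsilon>0$, and
\[
\sup_x|\pi_1(x)-\pi_0(x)|\le\frac{\epsilon^2}{2(b-1)}\sup_BD(B).
\]
Then $V_B^*=V_T^*$.
\item Suppose $b=2$, there are no auxiliary variables, $\sigma_1\ge\sigma_0$, and $\rho\le1/2$. Then
\begin{equation}\label{eq:pairs}
V_B^*-V_T^*=\frac{(\sigma_1-t^*\sigma_0)_+^2}{t^*\rho},\qquad t^*=\sup_B\frac{1+P_0(B)}{1+P_1(B)}.
\end{equation}
\end{enumerate}
\end{proposition}

Replacing $t^*$ by one in \eqref{eq:pairs} gives the value $G_\sigma=(\sigma_1-\sigma_0)^2/\rho$ of \citet{WZYL}. In fact $t^*>1$ whenever $P_0\ne P_1$.

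\subsection{Simple and complete randomization}

For these schemes the bound is $V_S^*$, but the design that attains it cannot in general be learned. Fix a pooled law $Q$ with $\Var_Q(Y\mid X)>0$ almost surely. At the null law $(Q,Q)$ the best common profile is the pooled rule of \citet[Proposition~3]{WZYL},
\[
\pi_Q(x)=\min\{1,\ c_Q\Var_Q(Y\mid X=x)^{1/2}\},\qquad \E\pi_Q(X)=\rho.
\]
Call a procedure \emph{stable} at a law if $\Var\{n^{-1}\sum_iR_i\phi(X_i)\}\to0$ under that law for every bounded $\phi$.

\begin{theorem}[The bound cannot be attained everywhere]\label{thm:simple}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under simple randomization, suppose a procedure is regular and attains the bound at $(Q,Q)$. At any $P$ with pooled law $Q$ at which it is regular, its asymptotic variance is at least $V(\pi_Q)$. The same holds under complete randomization if the procedure is stable at $(Q,Q)$ and $P_0,P_1$ are not mutually singular.
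\item Let $p_1=1/2$ and $\rho=1/K$ for an integer $K\ge2$, and consider laws under which $X$ has the same distribution in both arms. There are $K$ such laws for which, under simple randomization, every procedure regular at all of them has asymptotic variance above $(K/2)V_T^*$ at one of them. Under a balanced list, Algorithm~\ref{alg} has asymptotic variance $V_T^*$ at each of the $K$ laws, and at most $2V_T^*$ at every law considered.
\end{enumerate}
\end{theorem}

Part (i) supports the pooled rule in the setting where \citet{WZYL} simulated it, since efficiency under the null forces that rule. Part (ii) shows that the randomization scheme can change the attainable variance by an unbounded factor, although it has no effect on the unblinded optimum $V_T^*$.

\subsection{Summary of the procedure}\label{sec:summary}

Algorithm~\ref{alg} collects the steps. The rule is fitted once. The main groups can then be processed in parallel, in at most $L$ rounds of measurement, or in one round for a Poisson rule.

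\begin{algorithm}[ht]
\caption{Efficient blinded sampling under a balanced list}\label{alg}
\begin{enumerate}[label=\arabic*.]
\item Fix $\rho$, $J$, $L$ and the partitions. Form consecutive groups of $L$ participants.
\item Measure all outcomes in $\lceil\sqrt n\rceil$ randomly chosen groups.
\item Compute \eqref{eq:proxy} and \eqref{eq:plugin}, and solve \eqref{eq:program}.
\item Apply $\widehat r$ to each main group, with independent random numbers. Stop all measurement if the total ever reaches $\lfloor\rho n\rfloor$.
\item After unblinding, compute \eqref{eq:est} from the main groups and form a Wald interval.
\end{enumerate}
\end{algorithm}

\section{Illustration with blocks of two}\label{sec:example}

\citet{WZYL} consider $\sigma_1=1.5\sigma_0$ and $\rho=0.4$, for which $G_\sigma=0.625\sigma_0^2$. Take normal outcomes with a common mean $\mu$. The supremum in \eqref{eq:pairs} is attained at $B=\{dP_0/dP_1>t^*\}$, which is approximately $\{|y-\mu|<1.02\sigma_0\}$. Here $P_0(B)\approx0.69$, $P_1(B)\approx0.50$ and $t^*\approx1.126$. In a random subset of the blocks, the optimal design measures one member, and measures the other only if the first outcome lies in $B$. The cost of blinding is about $0.31\sigma_0^2$, half of $G_\sigma$.

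For a binary outcome with event probabilities $0.2$ and $0.6$, the ratio $\sigma_1/\sigma_0$ is about $1.22$, and $B=\{0\}$ gives $t^*=9/7\approx1.29$. The cost of blinding is then zero.

\section{Discussion}\label{sec:disc}

The precision lost by blinding depends on the randomization scheme as well as on the outcome distributions. For balanced lists we have identified the loss and given a procedure that incurs no more. For simple randomization, no procedure is efficient at every distribution.

The gain over $V_S^*$ comes from making selection depend on the arm, so the set of measured participants carries some information about assignments. The fitted quantities also reveal the size of the treatment difference, and under unequal allocation its sign. They should be kept inside the software that issues the measurement requests. A trial that wants selection in the main groups to be independent of treatment given $X$ can use Theorem~\ref{thm:attain}(ii). Concealing the scheme does not enforce that independence. Shuffling the records does so to first order when the arm totals are fixed, because it turns the list into complete randomization.

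The results are first order and pointwise in $P$. Algorithm~\ref{alg} establishes attainability, but its tuning constants grow very slowly and we make no claim about its performance at practical sample sizes. Blinded data say little about $D$ when the arms are similar. We have not treated lists that depend on covariates, such as stratified blocks or minimization. As in the variance formulas of \citet{WZYL}, the model does not use knowledge that some auxiliary variables were measured at baseline.

\appendix
\section{Proofs}\label{app}

Constants $C$ do not depend on $n$ or on the design.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Pass to a subsequence along which the profiles converge weakly to $\pi$. Fix $u,w$, and let $\theta=h/\sqrt n$ with $|h|\le1$. The likelihood ratio of the data available after unblinding is
\[
\Lambda=\prod_i(1+\theta u_i)(1+\theta R_iw_i)=\prod_{k=1}^{2n}(1+\theta\xi_k).
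\]
Here the $\xi_k$ are the $u_i$, followed by the measured $w_i$ in order of measurement, followed by zeros. Given the list and the random numbers, they are bounded martingale differences. The partial products therefore satisfy $\E\Lambda_k=1$ and $\E\Lambda_k^2\le e^{Ch^2}$. Since
\[
\Lambda-1-\theta\sum_k\xi_k=\theta\sum_k(\Lambda_{k-1}-1)\xi_k,
\]
the left side has $L^2$ norm at most $Ch^2$. By \eqref{eq:occupation}, $n^{-1}\sum_k\E\xi_k^2\to I=\E\{u^2+\pi_A(X)w^2\}$.

Let $T$ have the limit law of $T_n=\sqrt n\{\widehat\Delta-\Delta(P)\}$. We may assume $v=\Var T<\infty$. The derivative of $\Delta(P^\theta)$ at zero is $\dot\Delta=\E\{(2A-1)Y(u+w)/p_A\}$. For bounded smooth $f$ with $0\le f'\le1$, regularity and the Cauchy--Schwarz inequality give
\[
|\E f(T+h\dot\Delta)-\E f(T)|=\lim_n|\operatorname{Cov}\{f(T_n),\Lambda\}|\le\sqrt v\,(|h|\sqrt I+Ch^2),
\]
because $\Var f(T)\le v$. Divide by $|h|$, let $h\to0$, and then let $f'$ increase to one. This gives $|\dot\Delta|\le\sqrt{vI}$, so $v\ge2\dot\Delta-I$.

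By truncation and recentering, the last inequality extends to square-integrable $u,w$. Take
\[
u=\frac{(2A-1)\{q_A(X)-\mu_A\}}{p_A},\qquad w=\frac{(2A-1)\{Y-q_A(X)\}}{p_A\{\pi_A(X)+\delta\}}.
\]
Then $v\ge\sum_ap_a^{-1}[\Var_a(q_a)+\E_a\{\sigma_a^2/(\pi_a+\delta)\}]$, and the right side increases to $V(\pi)$ as $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
The function $V$ is a nonnegative constant plus $\E\{\sigma_A^2/(p_A^2\pi_A)\}$, so it is convex. For $0<\delta<1$ put $\pi^\delta=(1-\delta)\pi+\delta\rho/2$. Using the fourth moments,
\begin{equation}\label{eq:smooth}
V(\pi^\delta)\le\min\left\{\frac{V(\pi)}{1-\delta},\frac C\delta\right\},\qquad
|V(\pi^\delta)-V(\widetilde\pi^\delta)|\le C\delta^{-2}\|\pi-\widetilde\pi\|.
\end{equation}
Also, $\widetilde\pi^\delta$ meets the budget whenever $\E\widetilde\pi_A(X)\le\rho+\delta\rho/2$. Hence, if $\K$ is convex and contains the constant profiles, $\pi$ meets the budget, and $\operatorname{dist}(\pi,\K)<\delta\rho/2$, then
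\begin{equation}\label{eq:transfer}
V[\K]\le V(\pi)/(1-\delta)+C\delta^{-2}\operatorname{dist}(\pi,\K).
\end{equation}

In each case we show that the relevant convex set $\K$, which contains the common profiles, satisfies
\[
\text{(A) }\sup_{\pi\in\K_n}\operatorname{dist}(\pi,\K)\to0,\qquad
\text{(B) }\operatorname{dist}(\pi,\K_n)\to0\ \text{ for every }\pi\in\K.
\]
Then \eqref{eq:transfer} gives $V[\K_n]\to V[\K]$. By (A), a weak limit point $\pi$ of the profiles of a procedure lies in the closure of $\K$, since a closed convex set is weakly closed. It meets the budget, so $V(\pi)\ge V[\K]$ by \eqref{eq:transfer}. Lemma~\ref{lem:info} then gives the lower bound.

(i) The law $\nu$ has marginal $p_1$, by the ergodic theorem and bounded convergence. Under $\nu$, repeating a design on consecutive windows preserves its profile. Any two designs can thus be given the same length, so $\K_\nu$ is convex. For (B), apply a design of length $\ell$ to consecutive windows of the trial, starting from a uniform offset in $\{0,\ldots,\ell-1\}$. Each window is used with probability $1/\ell$. The frequencies of words of length $\ell$ in the list converge almost surely to their probabilities under $\nu$, so the profile converges.

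We prove (A) by shift-coupling, in the sense of \citet{AT}. If $D=0$, the data are independent of the list and every profile is common. Otherwise choose $B$ with $D(B)\ne0$, and set $\psi_1=p_1+\{\ind_B-Q(B)\}/D(B)$ and $\psi_0=1-\psi_1$. By \eqref{eq:QD}, $\psi_a(Z_i)$ has mean $\ind(A_i=a)$ given the list and $Z_{-i}$. For any design, and under either law of the list,
\[
\pi_a(x)=\E\,\Gamma(Z),\qquad \Gamma(z)=\frac1{np_a}\sum_i\psi_a(z_i)r_i(x,z_{-i}),\qquad|\Gamma|\le C.
\]

Under $\nu$, the infinite sequence $Z$ is stationary and ergodic for the shift $\vartheta$, since it is a coordinatewise function of an ergodic sequence and independent noise. Its law in the trial has a density $f$ with respect to this stationary law. Given $\epsilon>0$, choose a density $g$ that depends on the first $k_0$ coordinates and has $\E_\nu|f-g|\le\epsilon$. Then choose $k_1$ such that $G=k_1^{-1}\sum_{k=0}^{k_1-1}g(\vartheta^kZ)$ has $\E_\nu|G-1|\le\epsilon$.

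Given a design with profile $\pi\in\K_n$, where $n\ge k_0$, define a design of length $n+k_1$ as follows. Measure the first $k_0+k_1$ outcomes. Draw $k\in\{0,\ldots,k_1-1\}$ with probability $\omega_k=g(\vartheta^kZ)/(k_1G)$, or uniformly if $G=0$. Run the given design on participants $k+1,\ldots,k+n$, reusing outcomes already measured. Under $\nu$ the new profile is
\[
\pi_a'(x)=\sum_k\E_\nu\{\omega_k\Gamma(\vartheta^kZ)\}+O\{(k_0+k_1)/n\}.
\]
Now $\sum_k|\omega_k-g(\vartheta^kZ)/k_1|=|1-G|$. By stationarity, the sum in the display is within $C\epsilon$ of $\E_\nu(g\Gamma)$, which is within $C\epsilon$ of $\E_\nu(f\Gamma)=\pi_a(x)$. The bounds are uniform in the design, $a$ and $x$, which proves (A).

(ii) The assignments and data outside a block are independent of those inside it. Treating the outside data as random numbers, any design acts on a complete block as a blinded design for that block. Its profile is thus within $O(b/n)$ of the convex set $\K_b$, which is (A). Repeating a design in every complete block gives (B).

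(iii) Let $\K$ be the set of common profiles, so that (B) is immediate. For $\pi\in\K_n$, put
\[
g(A,X)=\pi_A(X)-\E\{\pi_A(X)\mid X\},\qquad M=\sum_iR_ig(A_i,X_i).
\]
By \eqref{eq:occupation}, $\E M=n\|g\|^2$. Suppose the same design is run under simple randomization. Given the $X_i$, the terms of $M$ in order of measurement are then martingale differences, each with conditional range at most one. Hoeffding's lemma bounds the expectation of $e^{tM}$ in that experiment by $e^{nt^2/8}$. The divergence between the two experiments is $H_n$, so the entropy inequality gives $t\,\E M\le H_n+nt^2/8$ for all $t>0$. Hence $\|g\|^2\le\{H_n/(2n)\}^{1/2}\to0$, which is (A).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Write $\tO(a_n)$ for a term that is $O_p(a_nn^\epsilon)$ for every $\epsilon>0$. Bounds of this form obtained from Chebyshev's inequality hold simultaneously for $n^{o(1)}$ quantities. By \eqref{eq:tuning}, each of $J$, $L$, $2^{J^2}$ and $J^{2L}$ is $n^{o(1)}$. We analyze the algorithm without the stop at $\lfloor\rho n\rfloor$, and show in Step 2 that this limit is reached with vanishing probability.

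Let $q_{ac}=\E_a(Y\mid X\in c)$ and $v_{ac}=\E_a\{\ind(X\in c)(Y-q_{ac})^2\}$, both zero for null strata. For a profile that is constant on strata, put
\[
V_J(\pi)=\sum_a\frac1{p_a}\Bigl\{\Var_a(Y)+\sum_c(1/\pi_{ac}-1)v_{ac}\Bigr\}\ \ge\ V(\pi).
\]
Let $\mathcal G$ be generated by the list and the initial sample. Let $\bar\E$ denote expectation given $\mathcal G$ for a uniformly chosen main group. The profile of a rule in the main groups is
\[
\bar\pi_{ac}(r)=\frac{\bar\E\sum_i\ind(A_i=a)r_i(c,Z_{-i})}{\bar\E\sum_i\ind(A_i=a)}\in[1/J,1].
\]
Write $\bar\pi=\bar\pi(\widehat r)$ and $W_n=V_J(\bar\pi)$.

\smallskip\noindent\emph{Step 1: the proxy.}
Let $F$ be a fixed function of the data of a group whose second moment given the list is at most $n^{o(1)}$. The initial groups are a simple random sample of a fraction $n^{-1/2+o(1)}$ of the groups, and groups are independent given the list. Chebyshev's inequality gives
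\begin{equation}\label{eq:pilot}
\widehat\E F-\bar\E F=\tO(n^{-1/4}).
\end{equation}
The coarsened data of a group take at most $J^{2L}$ values. So \eqref{eq:pilot} also holds uniformly over functions of these data that are bounded by $n^{o(1)}$.

Put $e_i=A_i-p_1$ and $S=\sum_{i\le L}e_i$ within a group. Balance and Markov's inequality give $\bar\E|S|^3=O_p(1)$. The total imbalance is $O_p(1)$ and the initial groups contain $n^{1/2+o(1)}$ participants, so $\bar\E S=\tO(n^{-1/2})$. We use the identities
\[
e_i^2=p_0p_1+(p_0-p_1)e_i,\qquad \sum_{i\ne j}e_ie_j=S^2-\sum_ie_i^2,
\]
\[
\sum_{i,j,k\ \mathrm{distinct}}e_ie_je_k=S^3-3S\sum_ie_i^2+2\sum_ie_i^3.
\]
They give
\begin{equation}\label{eq:moments}
\bar\E\sum_{i\ne j}e_ie_j=-Lp_0p_1+O_p(1),\qquad
\bar\E\sum_{i,j,k\ \mathrm{distinct}}e_ie_je_k=2Lp_0p_1(p_0-p_1)+O_p(1).
\end{equation}
Given the list, the variables $f(Z_i)-Qf$ are independent with means $e_iDf$. Therefore
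\begin{equation}\label{eq:Chat}
\widehat Qf=Qf+\tO(n^{-1/4}),\qquad \widehat C(f,g)=\{1+O_p(1/L)\}Df\,Dg+\tO(n^{-1/4}).
\end{equation}
This is uniform over the family $\mathcal F$ consisting of the candidate indicators $\ind_B$ and the functions $\ind(X\in c)Y^k$ with $k=0,1,2$.

If $D=0$, then \eqref{eq:Chat} shows that $\widehat e=0$ with probability tending to one. Suppose $D\ne0$. The partitions generate the Borel sets, so $\max_B|D(B)|$ is eventually bounded away from zero. By \eqref{eq:Chat}, so is $|D(B)|$ for the selected $B$, with probability tending to one. Thus
\[
\|\widehat e\|_\infty=O_p(1),\qquad Q\widehat e=\tO(n^{-1/4}),\qquad D\widehat e=\widehat s\,\sgn D(B)+O_p(1/L).
\]
By \eqref{eq:pilot} and \eqref{eq:moments}, the bracket in \eqref{eq:proxy} equals $2Lp_0p_1(p_0-p_1)^2D(B)^3+O_p(1)$. If $p_0\ne p_1$, it follows that $\widehat s=\sgn D(B)$ with probability tending to one. If $p_0=p_1$, changing the sign of $\widehat e$ exchanges the two arms in \eqref{eq:plugin} and leaves \eqref{eq:program} unchanged. In both cases we may take $D\widehat e=1+O_p(1/L)$.

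\smallskip\noindent\emph{Step 2: the objective and the budget.}
Whether or not $D=0$, Step 1 gives $\widehat P_af=P_af+O_p(1/L)$ uniformly over $\mathcal F$. We also have
\[
\min_{|t|\le J}\E_a\{\ind(X\in c)(Y-t)^2\}=v_{ac}+P_a(X\in c)(|q_{ac}|-J)_+^2.
\]
By Jensen's inequality, the last terms sum over $c$ to at most $\E_aY^4/J^2$. Hence
\[
\sum_{a,c}|\widehat v_{ac}-v_{ac}|=O_p(J^3/L+J^{-2})=o_p(1/J).
\]
If $D\ne0$, then in a main group the mean of $p_a+(2a-1)\widehat e(Z_i)$ given $\mathcal G$ and $Z_{-i}$ is $\ind(A_i=a)+O_p(1/L)$. With \eqref{eq:pilot}, this gives $\sup_{r,a,c}|\widehat\pi_{ac}(r)-\bar\pi_{ac}(r)|=O_p(1/L)$. For Poisson rules $\widehat\pi_{ac}=\bar\pi_{ac}$ exactly, because $\widehat Q\widehat e=0$, and this covers $D=0$. Both profiles are at least $1/J$. Uniformly over the allowed rules, therefore,
\begin{equation}\label{eq:uniform}
\sum_{a,c}\frac{\widehat v_{ac}}{p_a\widehat\pi_{ac}(r)}-\sum_{a,c}\frac{v_{ac}}{p_a\bar\pi_{ac}(r)}=J\,o_p(1/J)+O_p(J^2/L)=o_p(1).
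\end{equation}
The second sum differs from $V_J\{\bar\pi(r)\}$ by a term that does not depend on $r$.

By \eqref{eq:pilot}, the constraint in \eqref{eq:program}, and conditional independence of the main groups, the total number measured is at most $n(\rho-1/L)+\tO(n^{3/4})$. This is below $\lfloor\rho n\rfloor$ with probability tending to one. In particular, the expected fraction measured without the stop is at most $\rho+o(1)$.

\smallskip\noindent\emph{Step 3: $W_n\le V_B^*+o_p(1)$.}
Fix $\eta>0$. By Theorem~\ref{thm:bound}(i), some design of fixed length $\ell$ meets the budget under $\nu$ and has $V<V_B^*+\eta$. If $D=0$, take $\ell=1$. The design is described by finitely many functions, which give the probabilities of the next action after each ordered set of measured positions. Replace each function by its conditional expectation under $Q^{\otimes\ell}$, given its arguments coarsened at a level $J_0$. The result is a blinded design. As $J_0\to\infty$, the functions converge almost surely by martingale convergence. Since $P_a\ll Q$, the profile converges too.

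Now mix with sampling at the constant rate $\rho/2$, as in \eqref{eq:smooth}. We obtain a fixed design that uses data coarsened at a fixed level and has all $r_i$ bounded away from zero. Its profile $\pi^\circ$ under $\nu$ satisfies $\E\pi^\circ_A(X)<\rho$ and $V(\pi^\circ)<V_B^*+2\eta$.

Let $r^\circ$ apply this design to consecutive windows of a group, from a uniform offset in $\{0,\ldots,\ell-1\}$, and measure the leftover positions. For large $n$ it is a rule, and it is a Poisson rule when $\ell=1$. All but a vanishing fraction of the windows of the list lie inside main groups. By the ergodic theorem, $\max_{a,c}|\bar\pi_{ac}(r^\circ)-\pi^\circ_{ac}|\to0$ in probability. By \eqref{eq:pilot}, $r^\circ$ is then feasible in \eqref{eq:program} with probability tending to one. Martingale convergence gives $V_J(\pi^\circ)\to V(\pi^\circ)$. Comparing $\widehat r$ with $r^\circ$ in \eqref{eq:uniform} yields $W_n\le V_B^*+2\eta+o_p(1)$.

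\smallskip\noindent\emph{Step 4: $W_n\to V_B^*$ in probability.}
The whole algorithm is a blinded design. By \eqref{eq:profile}, its profile is $\E\bar\pi+o(1)$ uniformly, and by Step 2 it exceeds the budget by at most $o(1)$. For fixed $\delta$, Jensen's inequality and \eqref{eq:smooth} give
\[
\E V(\bar\pi^\delta)\ge V\{(\E\bar\pi)^\delta\}\ge V[\K_n]-o(1)=V_B^*-o(1).
\]
On the other hand, $V(\bar\pi^\delta)\le\min\{W_n/(1-\delta),C/\delta\}$. With Step 3, this gives
\[
\E\min(W_n,V_B^*)\ge(1-\delta)V_B^*-o(1).
\]
Since $\delta$ is arbitrary, $\E(V_B^*-W_n)_+\to0$.

\smallskip\noindent\emph{Step 5: the limit law.}
We work under $P^{h/\sqrt n}$, which includes $h=0$, and recompute $\mu_a$, $q_{ac}$, $v_{ac}$, $\bar\pi$ and $W_n$ under that law. Its densities with respect to $P$ are $1+O(n^{-1/2})$ uniformly. Hence $\Var_a(Y)$, $v_{ac}$ and $\bar\pi_{ac}$ change by factors $1+O(Ln^{-1/2})$, and $W_n$ changes by $o(1)$. The likelihood ratio of the whole trial has bounded second moment, so the laws are contiguous. Thus $W_n\to V_B^*$ in probability still holds, and the stop remains negligible.

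Condition on $\mathcal G$. For a main participant in stratum $c_i$, put $\zeta_i=Y_i-q_{A_ic_i}$. The rule sees $X_i$ only through $c_i$. Given all the strata, the measured $\zeta_i$ are therefore martingale differences in order of measurement. Let $T_{ac}$ and $U_{ac}$ be the sums of $R_i\zeta_i$ and $R_i\zeta_i^2$ in arm $a$ and stratum $c$, and let $N_{ac}=n_aP_a^{h/\sqrt n}(X\in c)$. Groups are independent and have size $n^{o(1)}$, so uniformly in $a$ and $c$,
\[
\begin{gathered}
n_{ac}=N_{ac}+\tO(N_{ac}^{1/2}),\qquad m_{ac}=N_{ac}\bar\pi_{ac}+\tO(N_{ac}^{1/2}),\\
T_{ac}=\tO(n^{1/2}),\qquad U_{ac}=n_a\bar\pi_{ac}v_{ac}+\tO(n^{1/2}).
\end{gathered}
\]

Call $(a,c)$ large if $N_{ac}\ge n^{1/5}$, and small otherwise. For large pairs, $n_{ac}/m_{ac}=1/\bar\pi_{ac}+\tO(n^{-1/10})$, so
\[
n_{ac}(\bar Y_{ac}-q_{ac})=T_{ac}/\bar\pi_{ac}+\tO(n^{2/5}).
\]
Small pairs contain $\tO(n^{1/5})$ participants in total, and $\max_i(|Y_i|+|q_{A_ic_i}|)=O_p(n^{1/4})$ by the fourth moments. For them, both $n_{ac}(\bar Y_{ac}-q_{ac})$ and $T_{ac}/\bar\pi_{ac}$ are $\tO(n^{9/20})$. Consequently
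\[
\widehat\mu_a-\mu_a=\frac1{n_a}\sum_{i:A_i=a}\Bigl(q_{ac_i}-\mu_a+\frac{R_i\zeta_i}{\bar\pi_{ac_i}}\Bigr)+o_p(n^{-1/2}).
\]
The resulting linear part of $\sqrt n(\widehat\Delta-\Delta)$ is a sum of conditionally independent, centered group contributions. By the martingale property and $n_a/n\to p_a$, its conditional variance is
\[
\sum_a\frac n{n_a}\Bigl\{\Var_a(Y)-\sum_cv_{ac}+\sum_c\frac{v_{ac}}{\bar\pi_{ac}}\Bigr\}=W_n\{1+o_p(1)\}.
\]
The conditional fourth moments of the contributions sum to $O_p(J^4L^3/n)$. Lyapunov's theorem gives the limit $N(0,V_B^*)$ for all $h,u,w$, which also proves regularity.

\smallskip\noindent\emph{Step 6: the standard error.}
For large pairs, $n_{ac}(\bar Y_{ac}-q_{ac})^2=\tO(n^{4/5})$ and
\[
\frac{n_{ac}^2s_{ac}^2}{m_{ac}}=\Bigl(\frac{n_{ac}}{m_{ac}}\Bigr)^2\Bigl(U_{ac}-\frac{T_{ac}^2}{m_{ac}}\Bigr)=\frac{n_av_{ac}}{\bar\pi_{ac}}+\tO(n^{9/10}).
\]
For small pairs these two sample quantities are $\tO(n^{9/10})$ by the bounds in Step 5, and $n_av_{ac}/\bar\pi_{ac}=\tO(n^{3/5})$ by the Cauchy--Schwarz inequality. Finally, Chebyshev's inequality gives
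\[
n_a^{-1}\sum_cn_{ac}(q_{ac}-\mu_a)^2=\Var_a(Y)-\sum_cv_{ac}+o_p(1).
\]
Substitution in \eqref{eq:est} gives $n\,\widehat{\operatorname{se}}^2=W_n+o_p(1)$. This proves (i).

For (ii), take $\ell=1$ in Step 3, with $V_S^*$ in place of $V_B^*$. In Step 4 the profile $\E\bar\pi$ is common, so $V_S^*$ replaces $V[\K_n]$. The other steps are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
If $\nu$ is the law of an independent sequence, then under $\nu$ the variables $A_i$ and $Z_{-i}$ are independent. Every profile in $\K_\nu$ is then common, and $V_B^*=V_S^*$. In that case the absolute imbalance tends to infinity in probability under $\nu$. By absolute continuity it does so in the trial, so the list is not balanced.

Suppose now that $\nu$ is not the law of an independent sequence. Put $g(a,x)=\sigma_a^2(x)/\{p_a\pi_S(x)\}^2$. Then $\E(g\mid X)$ is a constant $\lambda$. Convexity gives $V(\pi)\ge V_S^*-\E\{g\,(\pi_A-\pi_S)\}$, so $g=\lambda$ almost surely would force $V_T^*=V_S^*$. Thus $g-\lambda$ is not null. Because $\E(g-\lambda\mid X)=0$, it is not null in arm 1. With $\phi(x)=\sgn\{g(1,x)-\lambda\}$, the variable $\phi(X)(g-\lambda)$ has mean zero, and so
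\[
\E\{\phi(X)(g-\lambda)\mid A\}=\beta(A-p_1),\qquad\beta=\E_1|g-\lambda|/p_0>0.
\]

Since the sequence is not independent, some $F\subseteq\{1,\ldots,\ell\}$ with $|F|\ge2$ has $\gamma=\E_\nu\prod_{i\in F}(A_i-p_1)\ne0$. Fix $j\in F$, a set $B$ with $D(B)>0$, and $\alpha=(1-\rho)/2$. Consider the design of length $\ell$ that measures everyone except $j$, and then measures $j$ with probability
\[
1-\alpha+\alpha\,\sgn(\gamma)\,\phi(X_j)\prod_{i\in F\setminus\{j\}}\{\ind_B(Z_i)-Q(B)\}\ \in[\rho,1].
\]
Its profile $\pi'$ has $\rho'=\E\pi'_A(X)\ge\rho$. By \eqref{eq:occupation} and conditional independence,
\[
\E\{\pi'_A(X)(g-\lambda)\}=\ell^{-1}\alpha\beta|\gamma|D(B)^{|F|-1}>0.
\]
For small $t>0$, the profile $(1-t\rho'/\rho)\pi_S+t\pi'$ is a convex combination of $\pi_S$, $\pi'$ and $0$. It lies in $\K_\nu$, meets the budget, and is at least $\pi_S/2$. By dominated convergence, the right derivative of its variance at $t=0$ is $-\E(g\pi'_A)+\lambda\rho'<0$. Hence $V_B^*<V_S^*$.
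\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
(i) Let $B$ maximize $D(B)$, and put $\bar\pi=p_0\pi_0+p_1\pi_1$. Split each block into pairs. Measure the first member of a pair with probability $\bar\pi(X_1)$, and the second with probability
\[
\bar\pi(X_2)+t(X_2)\,\frac{\epsilon R_1}{\bar\pi(X_1)}\{\ind_B(Z_1)-Q(B)\}.
\]
This lies in $[0,1]$ for any function with $|t|\le\epsilon$. Since $\E(A_1-p_1\mid A_2=a)=-(a-p_1)/(b-1)$, the profile is
\[
\bar\pi(x)-(a-p_1)\frac{\epsilon\,t(x)D(B)}{2(b-1)}.
\]
As $\pi_a=\bar\pi+(a-p_1)(\pi_1-\pi_0)$, the assumption allows a choice of $t$ that produces $\pi$.

(ii) A design for one block is a mixture of two kinds of design. One measures nobody. The other measures one member, and then the second if the first outcome lies in a set $B$. It has
\[
\pi_1=\{1+P_0(B)\}/2,\qquad\pi_0=\{1+P_1(B)\}/2.
\]
So every design has $\pi_1\le t^*\pi_0$. Mixtures of designs of the second kind give every ratio from one up to values arbitrarily close to $t^*$, and they measure at least half of the outcomes. Mixing further with the empty design brings the fraction to $\rho$. The unblinded optimum is $V_T^*=(\sigma_0+\sigma_1)^2/\rho$. A profile with ratio $t=\pi_1/\pi_0$ that uses the whole budget has
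\[
V(\pi)=\frac{(1+t)(\sigma_1^2/t+\sigma_0^2)}\rho=V_T^*+\frac{(\sigma_1-t\sigma_0)^2}{t\rho}.
\]
This decreases in $t$ up to $\sigma_1/\sigma_0$, which gives \eqref{eq:pairs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
(i) At $(Q,Q)$ all profiles are common, and $\pi_Q$ is the unique optimum by strict convexity. Lemma~\ref{lem:info} shows that the profiles at $(Q,Q)$ converge weakly to $\pi_Q$. Under simple randomization, $Z_{-i}$ is independent of $A_i$ and has law $Q^{\otimes(n-1)}$. The profile \eqref{eq:profile} is therefore common and depends on $P$ only through $Q$. Lemma~\ref{lem:info} at $P$ gives the claim.

For complete randomization we use Theorem~1.2 of \citet{HN}. For two laws that are not mutually singular, it bounds, uniformly in $n$, the $\chi^2$ divergence of a randomly permuted product of these laws from the $n$-fold product of their average over the $n$ factors. The law of $(Z_1,\ldots,Z_n)$ under $P$ is therefore contiguous to $Q^{\otimes n}$. By stability,
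\[
n^{-1}\sum_iR_i\phi(X_i)\to\E\{\pi_Q(X)\phi(X)\}
\]
in probability under $(Q,Q)$, and hence under $P$, for every bounded $\phi$. Every weak limit point of the profiles under $P$ is common, by the proof of Theorem~\ref{thm:bound}(iii). By \eqref{eq:occupation} it equals $\pi_Q$, and Lemma~\ref{lem:info} applies.

(ii) Let $X$ be uniform on $\{1,\ldots,K\}$ in both arms. Under the $k$th law, $Y=2A-1$ when $X\ne k$, and $Y$ is an independent fair sign when $X=k$. The $K$ laws have the same pooled law. For a common profile, the $k$th law has
\[
V(\pi)=\frac{4(2K-1)}{K^2}+\frac4K\left\{\frac1{\pi(k)}-1\right\}.
\]
Measuring exactly stratum $k$ meets the budget, so $V_T^*=V_B^*=V_S^*=4(2K-1)/K^2$. Under simple randomization, a procedure has the same common profiles under all $K$ laws. A limit point has $\pi(k)\le1/K$ for some $k$. By Lemma~\ref{lem:info}, the asymptotic variance at that law is at least
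\[
\frac{K^2+K-1}{2K-1}\,V_T^*>\frac K2V_T^*.
\]

For a balanced list, Theorem~\ref{thm:attain} gives variance $V_B^*$, which equals $V_T^*$ at these laws. Finally, suppose $p_1=1/2$ and $X$ has the same law in both arms. For any $\pi$, the common profile $(\pi_0+\pi_1)/2$ uses the same budget and is at least $\pi_a/2$ in each arm. Hence $V_B^*\le V_S^*\le2V_T^*$.
\end{proof}

\end{document}
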